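# Diagnosing Gaussian Kernel Evaluation at All Queries: Tight Bounds under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing beats random sampling for kernel density evaluation in the worst case, but on many datasets sampling is faster. Siminelakis et al. (2019) choose between the two with a cheap diagnostic that tests queries drawn from the dataset. For the Gaussian kernel, we determine the cost of diagnosing random sampling at *every* query.

Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), at density threshold $\tau=1/\sqrt n$ it takes time $n^{\Omega(\log n)}$ to tell whether $\mathrm{polylog}(n)$ samples suffice for each query or $\tau^{-0.99}$ are needed for some query. Under the same hypothesis, approximating the worst-case relative second moment within a factor $A$ takes time $\exp(\Omega(\log^2(1/\tau)/\log A))$, for $A$ between $2$ and a small power of $1/\tau$. A random walk over queries matches both bounds up to the constant in the exponent. The $n^{\Omega(\log n)}$ bound also holds for approximating, within any fixed power, the size of the smallest sketch by a weighted subset.

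## 1. Introduction

Kernel density estimates are a standard tool in non-parametric learning, and evaluating them is often the dominant cost. For points $x_1,\dots,x_n\in\mathbb R^d$ and a probability vector $u$, the Gaussian density at a query $q$ is $\mu(q)=\sum_i u_ie^{-\|q-x_i\|^2}$. The task is to estimate $\mu(q)$ with small relative error whenever it exceeds a threshold $\tau$.

Random sampling (RS) needs about $1/\tau$ samples in the worst case. The Hashing-Based-Estimators (HBE) of Charikar & Siminelakis (2017) need about $1/\sqrt\tau$. On a given dataset, however, RS can be far better than its worst case. Siminelakis, Rong, Bailis, Charikar & Levis (2019) therefore proposed a *diagnostic*, which draws queries from the dataset, estimates variance bounds for both methods, and selects the smaller. They also proposed a Hashing-Based-Sketch (HBS), a weighted subset of the data designed to serve low-density queries.

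**Limitations.** The worst-case guarantees hold at each $q\in\mathbb R^d$, whereas the diagnostic describes a typical data point. In applications such as outlier detection, the important queries are the atypical ones. To keep the guarantee while using a sample or sketch size adapted to the dataset, one needs a diagnostic that covers all queries. We ask what such a diagnostic must cost.

### 1.1. Contributions

All results concern the Gaussian kernel, and all lower bounds assume Gap-ETH (Section 3.3). Write $L=\ln(1/\tau)$.

1. **Choosing the estimator is hard.** It takes time $n^{\Omega(\log n)}$ to separate two kinds of datasets (Theorem 1). On the first, RS needs $\mathrm{polylog}(n)$ samples at each query, while scale-free HBE needs nearly $1/\sqrt\tau$ at some query. On the second, RS needs nearly $1/\tau$ at some query. On both, RS has polylogarithmic relative variance on average over the data points.

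2. **A tight trade-off for variance bounds.** Approximating the worst-case relative second moment of RS within a factor $A$ takes time $\exp(\Omega(L^2/\ln A))$ for $2\le A\le\tau^{-c}$ (Theorem 2). Time $nd\cdot\exp(O(L^2/\ln A))$ suffices (Theorem 3). In particular, a factor $\tau^{-\eta}$ is achievable in polynomial time for every fixed $\eta>0$, and the degree must grow like $1/\eta$. The same algorithm shows that Theorem 1 is tight (Theorem 4).

3. **Near-optimal sketching is hard.** For every fixed $K$, it takes time $n^{\Omega(\log n)}$ to tell whether $m$ uniform samples form a sketch or every sketch by a weighted subset needs $m^K$ points (Theorem 5).

Our instances consist of *heavy* points, which carry almost all the mass, and *light* points, which RS rarely sees. A small sample succeeds everywhere only if no query draws much of its density from the light points. After cancelling the factor $e^{-\|q\|^2}$, this is a comparison between two sums of exponentials. We encode a formula with $N$ clauses in such a comparison with $L=O(\sqrt N)$.

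## 2. Related Work

**Hashing-Based-Estimators.** Later work reduced the worst-case space (Backurs et al., 2019) and query time (Charikar et al., 2020) of hashing methods. Fine-grained lower bounds are known for evaluating a given batch of queries (Aggarwal & Alman, 2022). We know of no earlier algorithm or lower bound for computing the all-query sampling cost of a given dataset.

**Sampling diagnostics.** Chatterjee & Diaconis (2018) characterize the sample size of importance sampling for one target distribution, and show that the empirical variance is an unreliable diagnostic. Lemma 1 is a form of their truncation argument. Their obstacle is lack of information. Ours is computational, since the algorithm sees the whole dataset.

**Certifying moments.** The closest hardness results concern bounding a polynomial moment in all directions (Barak et al., 2012; Hopkins & Li, 2019). Encoding $N$ clauses in an instance of size about $e^{\sqrt N}$ is familiar from Barak et al. (2012) and Aaronson et al. (2014). Our reduction also uses the classical hardness mechanism of maximizing a convex function over a cube (Bodlaender et al., 1990).

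**Mode finding and core-sets.** The mode of a Gaussian density can be approximated in quasi-polynomial time (Lee et al., 2021). Luo et al. (2023) prove hardness of mode finding for the box kernel. Our objective is a ratio of kernel sums, to which these results do not apply. Core-set lower bounds (Phillips & Tai, 2018; Liberty et al., 2026) concern the worst dataset, whereas Theorem 5 concerns the optimum for a given one.

## 3. Preliminaries

**Notation.** Let $k(x,y)=e^{-\|x-y\|^2}$ and $\tau\le1/e$. Define

$$\mu_\tau(q)=\max\{\mu(q),\tau\},\qquad r_i(q)=k(q,x_i)/\mu_\tau(q).$$

Thus $r_i\le1/\tau$ and $\sum_iu_ir_i\le1$. Datasets may contain repeated points. Algorithms are randomized and succeed with probability at least $2/3$. Our upper bounds count real operations at unit cost.

### 3.1. Relative Error & Second Moment

**Definition 1.** The *error* of an estimator $Z$ at $q$ is $\mathbb E|Z-\mu(q)|/\mu_\tau(q)$.

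RS with $m$ samples averages $k(q,x_i)$ over $m$ independent indices drawn from $u$. The relative second moment of one sample, and its worst case, are

$$V(q)=\sum_iu_ir_i(q)^2,\qquad V^*=\max\Big\{1,\sup_qV(q)\Big\}.$$

The diagnostic of Siminelakis et al. (2019) estimates an upper bound on $V$ at random data points.

We will often use the following observation. If $Z$ equals a non-negative variable $Z'$ on an event $\mathcal E$, then

$$\mathbb E|Z-\mu|\ \ge\ \mathbb E[(\mu-Z')\mathbf 1_{\mathcal E}]\ \ge\ \mathbb P[\mathcal E]\,\mu-\mathbb EZ'.\tag{1}$$

**Lemma 1.** *Let $\Gamma_h(q)=\sum_{i:\,r_i(q)>h}u_ir_i(q)$. The error of RS with $m$ samples at $q$ lies between $(1-m/h)\Gamma_h(q)$ and $\sqrt{h/m}+2\Gamma_h(q)$.*

*Proof.* Split $r_i$ into $r_i\mathbf 1[r_i\le h]$ and $r_i\mathbf 1[r_i>h]$. The first part has second moment at most $h$ and the second has mean $\Gamma_h$, which gives the upper bound. An index with $r_i>h$ is drawn with probability at most $m\Gamma_h/h$. Applying (1) to the complementary event, with $Z'$ the truncated estimator, gives the lower bound. □

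### 3.2. Hashing-Based-Estimators

Let a hashing scheme have collision probability $p(x,y)$. For each of $m$ independent hash tables, HBE draws a point $X$ from the bucket of $q$ in proportion to $u$. It multiplies $k(q,X)/p(q,X)$ by the mass of the bucket and averages over the tables. Empty buckets contribute zero. The estimator is unbiased, and the part of it due to any fixed subset of the data is unbiased for that subset's contribution.

The scheme is *$(\frac12,M)$-scale-free* if $\sqrt k/M\le p\le M\sqrt k$ on the data and the query. Then $O(M^3/(\epsilon^2\sqrt\tau))$ tables give error $\epsilon$ (Siminelakis et al., 2019, Theorem 2). Schemes with $M=n^{o(1)}$ exist on regions of diameter $O(\sqrt{\log n})$ (Charikar & Siminelakis, 2017).

### 3.3. Gap-ETH

Call a formula with $N$ clauses *$\gamma$-far* if every assignment violates at least $\gamma N$ of them.

**Hypothesis** (Dinur, 2016; Manurangsi & Raghavendra, 2017). *There are constants $\gamma\in(0,1)$, $c_0>0$ and $\Delta$ such that no randomized algorithm running in time $e^{c_0N}$ distinguishes satisfiable from $\gamma$-far 3CNF formulas with $N$ clauses, in which each variable occurs at most $\Delta$ times.*

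The bounded-occurrence form follows from the usual one by the linear-size reduction of Papadimitriou & Yannakakis (1991). We assume that no clause is a tautology, and add unused variables so that there are exactly $3N$. In all reductions, $N$ is large and constants may depend on $\gamma,c_0,\Delta$.

## 4. Lower Bounds for Diagnostics

### 4.1. Comparing exponential sums

**Definition 2.** An *exponential sum* is a function $F(y)=\sum we^{\langle y,v\rangle}$ given by a list of $|F|$ terms $(w,v)$ with $w>0$. It has *height* at most $\ell$ if $|F|\le e^\ell$ and every term satisfies $|\ln w|\le\ell$ and $\|v\|^2\le\ell$.

**Lemma 2.** *There are constants $0<c_1\le1\le C_1$ with the following property. Let $1\le\ln G\le c_1N$ and $\ell_1=C_1\sqrt{N\ln G}$. From a formula as above one can compute, in time $e^{O(\ell_1)}$, exponential sums $F,W$ on $\mathbb R^{3N}$ of height at most $\ell_1$, with $N^{O(\ln G)}$ terms and $W\ge1$, such that:*

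*(a) if the formula is $\gamma$-far, then $F(y)\le W(y)/G$ for all $y$;*

*(b) if it is satisfiable, then $F(y^*)\ge G\,W(y^*)^2$ for some $y^*$ with $\|y^*\|^2\le\ell_1$.*

The sum $F$ rewards satisfied clauses. The sum $W$ is small on a cube whose vertices are the assignments, and grows fast enough outside it to cancel any gain in $F$. The proof is in the supplementary material, with the other deferred proofs.

### 4.2. From sums to datasets

One extra coordinate lets us set the mass of a point independently of its coefficient.

> **Algorithm 1** $(F,W,\ell,H)$-Instance
>
> **Input:** sums $F$ and $W\ge1$ of height at most $\ell$, where $\ell\ge1$, and an integer $H\ge e^{3\ell}$.
>
> 1. Set $n_0=2|F|+2H|W|$.
> 2. For each term $(w,v)$ of $F$, create two *light* sites $(v,\pm\rho)$, each of mass $1/n_0$, with $\rho^2=2\ell-\|v\|^2-\ln w$.
> 3. For each term $(w,v)$ of $W$, create two *heavy* sites $(v,\pm\rho)$, each of mass $H/n_0$, with $\rho^2=\ln H+2\ell-\|v\|^2-\ln w$.
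> 4. Realize these masses by $n=n_0^2\lceil e^{6\ell}\rceil$ uniformly weighted points.

Write $\mu=\mu_{\rm lt}+\mu_{\rm hv}$ for the light and heavy contributions, and let $\alpha(q)=2e^{-\|q\|^2-2\ell}/n_0$.

**Lemma 3.** *For every query $q=(y/2,t)$:*

*(a) $\ln H+3\ell\le\ln\sqrt n\le\ln H+6\ell$. All sites have $\|x\|^2\le\ln\sqrt n$, and heavy sites have $\|x\|^2\ge\ln H$.*

*(b) $\mu_{\rm lt}(q)/\mu_{\rm hv}(q)\le F(y)/W(y)$.*

*(c) If $t=0$, then $\mu_{\rm lt}=\alpha F(y)$ and $\mu_{\rm hv}=\alpha W(y)$. If also $\|y\|^2\le\ell$, then $\mu(q)\ge n^{-1/2}$.*

*(d) The heavy points contribute at most $(n_0/H)\mu_{\rm hv}^2$ to $\sum_iu_ik(q,x_i)^2$. RS with $m$ samples has error at most $2\sqrt{|W|/m}+2\mu_{\rm lt}/\mu_\tau$.*

*Proof.* Part (a) follows from $2H\le n_0\le4H|W|\le4He^\ell$ and the height bound.

Expanding $\|q-x\|^2$ shows that the two sites of any term contribute

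$$\alpha(q)\,we^{\langle y,v\rangle}\cosh(2t\rho)\tag{2}$$

to $\mu(q)$. Light sites have $0\le\rho^2\le3\ell$ and heavy sites have $\rho^2\ge3\ell$. This gives (b). It also gives (c), since $\alpha\ge e^{-3\ell}/n_0\ge n^{-1/2}$ when $t=0$ and $\|y\|^2\le\ell$.

For (d), all heavy sites have mass $H/n_0$, and a sum of squares of non-negative numbers is at most the square of their sum. The heavy part of the estimator therefore has standard deviation at most $2\mu_{\rm hv}\sqrt{|W|/m}$. The light part has mean absolute deviation at most $2\mu_{\rm lt}$. □

### 4.3. Choosing between RS and HBE

**Theorem 1.** *Assume Gap-ETH and fix $\epsilon,\eta\in(0,1/100]$. There are $c,C>0$ such that no algorithm running in time $n^{c\log n}$ distinguishes the following cases, for uniformly weighted datasets with $d=O(\log^2n)$ and $\tau=n^{-1/2}$.*

- ***Easy for RS.*** *RS with $\lceil L^C\rceil$ samples has error at most $\epsilon$ at every query. At some query with $\mu\ge\tau$, every $(\frac12,M)$-scale-free HBE with at most $\tau^{-1/2+\eta}/M$ tables has error at least $1-\epsilon$.*
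- ***Hard for RS.*** *At some query with $\mu\ge\tau$, RS with at most $\tau^{-1+\eta}$ samples has error at least $1-\epsilon$.*

*This holds even under the promise that $\frac1n\sum_iV(x_i)\le L^C$.*

*Proof.* Apply Lemma 2 with $G=4/\epsilon$, and Algorithm 1 with $\ell=\ell_1$ and $H=\lceil e^{8\ell/\eta}\rceil$. By Lemma 3(a),

$$L=\Theta(\sqrt N),\qquad \ell\le\eta L/8,\qquad H\ge e^{-6\ell}/\tau.$$

Also $d=3N+1$ and $|F|,|W|\le L^{O(1)}$.

*Far formulas.* Here $\mu_{\rm lt}\le\epsilon\mu/4$ everywhere, so Lemma 3(d) gives the claim for RS. For HBE take $q=0$, where $\mu\ge\tau$ by Lemma 3(c). A given heavy site collides with $q$ with probability at most $M/\sqrt H$. The probability of any such collision in any table is therefore at most

$$2|W|\tau^{-1/2+\eta}/\sqrt H\le2e^{4\ell}\tau^\eta=o(1).$$

By (1), with $Z'$ the light part of the estimator, the error is at least $1-\epsilon/4-o(1)$.

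*Satisfiable formulas.* At $q=(y^*/2,0)$ we have $\mu\ge\tau$ and $\mu_{\rm hv}\le\epsilon\mu/4$. The light mass is at most $e^\ell/H$, so RS draws a light point with probability at most $e^{7\ell}\tau^\eta=o(1)$. Now (1) applies with $Z'$ the heavy part.

In both cases $V(x_i)\le1/\mu(x_i)$, and $\mu(x_i)$ is at least the mass of the site of $x_i$. So the average of $V$ is at most the number of sites, which is $L^{O(1)}$.

The construction takes time $e^{O(\sqrt N)}$, and $n^{c\log n}=e^{O(cN)}$. For small $c$, a distinguisher would contradict Gap-ETH. □

These instances have few distinct points. Section 6 gives instances whose hard case cannot be compressed.

### 4.4. Approximating the second moment

Say that $\hat V$ approximates $V^*$ within a factor $A$ if $V^*/A\le\hat V\le V^*$.

**Theorem 2.** *Assume Gap-ETH. There is $c>0$ with the following property. Let $A=A(L)\ge2$ be non-decreasing and computable in time $\mathrm{poly}(L)$, with $A\le e^{cL}$ for large $L$. No algorithm approximates $V^*$ within a factor $A$ in time $\exp(cL^2/\ln A)$, even for uniform weights, $n\le\tau^{-2}$ and $d=O(L^2)$.*

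## 5. Adaptive Search for Difficult Queries

Like the original diagnostic, our procedure starts from a random data point. It then moves the query. For $s\in\{1,2\}$, let $\pi_q(i)\propto u_ir_i(q)^s$. Define

$$\bar x(q)=\begin{cases}\sum_iu_ik(q,x_i)x_i/\mu(q)&\text{if }\mu(q)\ge\tau,\\ q&\text{otherwise.}\end{cases}$$

The first case is the mean-shift map of Fukunaga & Hostetler (1975).

> **Algorithm 2** Query Walk
>
> **Input:** dataset, threshold $\tau$, exponent $s$, length $T$.
>
> 1. Draw $i_0\sim u$. Set $q_1=x_{i_0}$, and let $\mathcal B$ be the ball of radius $\sqrt{2L}$ around it.
> 2. For $t=1,\dots,T$, draw $i_t\sim\pi_{q_t}$ and let $q_{t+1}$ be the projection onto $\mathcal B$ of $q_t+\frac{2}{7\sqrt T}\big(x_{i_t}-\bar x(q_t)\big)$.
>
> **Output:** $q_1,\dots,q_T$.

For a distribution $\nu$ on $[n]$, let $f(q)=-\sum_i\nu_i\ln r_i(q)$ and $f^*=\min_qf(q)$. By the definition of $\pi_q$,

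$$\mathrm{KL}(\nu\|\pi_q)=\mathrm{KL}(\nu\|u)+sf(q)+\ln\sum_iu_ir_i(q)^s.\tag{3}$$

We will take $\nu$ to describe the points responsible for a difficult query. If the indices were drawn from $\nu$, the walk would be stochastic gradient descent on $f$. The regret of that descent also bounds how unlikely the actual walk is to imitate it.

**Lemma 4.** *Suppose that $\nu_i\le\Lambda u_i$ for all $i$, that $f^*\le0$, and that $\mathrm{KL}(\nu\|\pi_q)\le D+s(f(q)-f^*)$ for all $q$. Let $\delta>0$ and $T=\lceil(30L/\delta)^2\rceil$. Then the walk visits a point with $f(q)\le f^*+\delta$ with probability at least $e^{-2T(D+\delta)}/(8\Lambda)$.*

**Theorem 3.** *For $2\le A\le1/\tau$, one can approximate $V^*$ within a factor $A$ in time $nd\cdot\exp(O(L^2/\ln A))$.*

*Proof.* Run independent walks with $s=2$ and $\delta=\frac12\ln A$. Return the maximum of $1$ and the values $V(q)$ at visited queries. This never exceeds $V^*$, so assume $V^*>1$.

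Since $V$ is continuous and vanishes at infinity, it has a maximizer $q^*$. Take $\nu=\pi_{q^*}$, for which $\Lambda=\tau^{-2}$ is valid. At $q^*$, identity (3) gives $2f(q^*)=-\mathrm{KL}(\nu\|u)-\ln V^*\le0$. For general $q$ it then gives

$$0\le\mathrm{KL}(\nu\|\pi_q)=2\big(f(q)-f(q^*)\big)+\ln\frac{V(q)}{V^*}.$$

So Lemma 4 applies with $D=0$. The same display shows that $f(q)\le f^*+\delta$ implies $V(q)\ge V^*/A$. Hence $\exp(O(L^2/\ln A))$ walks suffice, and each step costs $O(nd)$. □

The second moment can overstate the number of samples needed. With $s=1$, the walk estimates that number itself.

**Theorem 4.** *For $\epsilon\in(0,1/3)$, in time $nd\cdot\exp(O(L^2\ln(1/\epsilon)))$ one can find $h\ge1$ such that:*

*(a) RS with $\lceil h/\epsilon^2\rceil$ samples has error at most $3\epsilon$ at every query;*

*(b) at some query, RS has error at least $\epsilon/16$ for every sample size $1\le m\le h/32$.*

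With accuracy $1/6$, this separates the two cases of Theorem 1 in time $n^{O(\log n)}$. The first case forces $h<32\lceil L^C\rceil$, and the second forces $\lceil36h\rceil>\tau^{-1+\eta}$.

## 6. Lower Bounds for Sketching

**Definition 3.** A *sketch* is a random subset of the data with arbitrary real weights $w_i$, chosen independently of the query. Its estimate at $q$ is $\sum_iw_ik(q,x_i)$, summed over the subset.

This covers uniform sampling, HBS, kernel herding, and subsets with fitted weights. The $(\epsilon,\delta,\tau)$-sketch guarantee of Siminelakis et al. (2019) implies error at most $\epsilon\sqrt\delta$ at every query.

**Theorem 5.** *Assume Gap-ETH, and fix $\epsilon\in(0,1/100]$ and an integer $K\ge2$. There are $c,c'>0$ such that no algorithm running in time $n^{c\log n}$ distinguishes the following cases, given a uniformly weighted dataset with $d\le n$, $\tau=n^{-1/2}$, and an integer $m\ge n^{c'}$.*

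- *A uniform sample of $m$ points has error at most $\epsilon$ at every query.*
- *Every sketch with error at most $1/2$ at every query has expected size at least $m^K$.*

Theorem 4 again gives a matching $n^{O(\log n)}$ distinguisher.

Under Gap-ETH, then, no polynomial-time refinement of HBS can guarantee error $1/2$ while always keeping its size within a fixed power $K$ of the optimum for error $\epsilon$. To see this, apply the theorem with $K+1$. The output size never exceeds $m^K$ in the first case. In the second it does so with probability at least $1/n$, which $O(n)$ runs would detect.

**Remark 1** (precision). In all our reductions the coordinates can be rounded to $O(L)$ bits, keeping zeros at zero and moving each point by at most $\tau$. Each kernel value then either changes by a factor $1+o(1)$ or stays below $\tau^4$. The conclusions have enough slack to absorb this. The one exact cancellation, in the proof of Theorem 5, depends only on which coordinates are zero.

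## Supplementary Material: Proofs

### A.1. Encoding a formula (Lemma 2)

Choose positive constants $\kappa,\delta,\omega,\lambda$ with

$$7e^{-2\kappa}\le\frac\gamma4,\qquad e^{3\delta}\Big(1-\frac{3\gamma}4\Big)\le1-\frac\gamma2,\qquad\omega=\frac\gamma{100},\qquad\lambda=3\Delta+\frac{\ln(8^\Delta/\omega)}\delta.$$

Let $b=\lceil(8/\gamma)\ln(2G)\rceil$ and $\xi=b/N$. For small $c_1$ we have $\xi\le\gamma/8$.

Let $X_j$ be the set of variables of clause $j$. For $z\in\mathbb R^{3N}$ and $t\in\mathbb R$, define

$$f_j(z)=\sum_\sigma\exp\Big(\sum_{i\in X_j}(\sigma_iz_i-\kappa)\Big),\qquad g(t)=2\omega e^{-\lambda\kappa}\cosh(\lambda t).$$

Here $\sigma\in\{\pm1\}^{X_j}$ ranges over the at most seven assignments that satisfy the clause. Set

$$F_0(z)=\sum_{\substack{J\subseteq[N]\\|J|\le2b}}\prod_{j\in J}\xi f_j(z),\qquad W(z)=\sum_{\substack{I\subseteq[3N]\\|I|\le2b}}\prod_{i\in I}\xi g(z_i),\qquad F=e^{-(1-3\gamma/8)b}F_0.$$

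The empty set gives $W\ge1$.

**Far formulas.** At a vertex of $[-\kappa,\kappa]^{3N}$ we have $f_j\le\mathbf 1[\text{clause }j\text{ is satisfied}]+\gamma/4$. Hence $\sum_jf_j\le(1-3\gamma/4)N$ at every vertex, and by convexity on the whole cube.

Fix any $z$. Call a clause *tame* if all its variables satisfy $|z_i|\le\kappa+\delta$. Clipping $z$ to the cube changes a tame $f_j$ by a factor of at most $e^{3\delta}$. Therefore

$$\prod_{j\text{ tame}}\big(1+\xi f_j(z)\big)\le e^{(1-\gamma/2)b}.\tag{4}$$

Assign every other clause to one of its variables with largest $|z_i|$. If clause $j$ is assigned to $i$, then $t=|z_i|>\kappa+\delta$ and $1+f_j(z)\le8e^{3(t-\kappa)}$. At most $\Delta$ clauses are assigned to $i$. Summing over the non-empty sets $J$ of these clauses,

$$\sum_J\prod_{j\in J}\xi f_j(z)\le\xi\,8^\Delta e^{3\Delta(t-\kappa)}\le\xi\,\omega e^{\lambda(t-\kappa)}\le\xi g(z_i).\tag{5}$$

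Group the sets $J$ in $F_0$ by the set $I$ of variables to which their non-tame clauses are assigned. Then $|I|\le2b$. By (4) and (5), the group of $I$ contributes at most $e^{(1-\gamma/2)b}\prod_{i\in I}\xi g(z_i)$. Thus $F\le e^{-\gamma b/8}W\le W/G$.

**Satisfiable formulas.** Let $z^*$ be $\kappa$ times a satisfying assignment, so that every $f_j(z^*)\ge1$. By Markov's inequality,

$$F_0(z^*)\ge(1+\xi)^N\,\mathbb P\Big[\mathrm{Bin}\Big(N,\frac\xi{1+\xi}\Big)\le2b\Big]\ge\frac12e^{(1-\gamma/16)b}.$$

Since $g(\pm\kappa)\le2\omega$, we have $W(z^*)\le e^{6\omega b}$. Therefore

$$\frac{F(z^*)}{W(z^*)^2}\ge\frac12e^{(3/8-1/16-12/100)\gamma b}\ge\frac12e^{\gamma b/8}\ge G.$$

**Height.** Expand all products. Each sum has $(N/b)^{O(b)}$ terms, each with $|\ln w|=O(b\ln(N/b))$. Each vector $v$ has at most $6b$ non-zero entries, all bounded by $\lambda$ in absolute value. So $\|v\|^2=O(b)$, while $\|z^*\|^2=O(N)$.

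The substitution $z=(N/b)^{1/4}y$ makes both squared norms $O(\sqrt{bN})$. Since $b\ln(N/b)\le\sqrt{bN}$ and $b=O(\ln G)$, the lemma follows. □

### A.2. Hardness of the second moment (Theorem 2)

**Parameters.** Let $C_2=2400\,C_1^2$. Given $N$, let $L$ be the least positive integer with $L^2\ge C_2N\ln A(L)$. Then $N=O(L^2)$. By minimality and monotonicity, $L^2/\ln A\le4C_2N$, and hence $L\le4cC_2N$.

Put $G=32A$, so that $\ln G\le6\ln A$. For small $c$ this is at most $c_1N$. Lemma 2 then gives $F,W$ with $\ln G\le\ell_1\le L/20$.

Let $\theta^2=e^{-\ell_1}/G$. Form $\tilde F$ by replacing each term $(w,v)$ of $F$ with $(\theta\sqrt w,v/2)$. Run Algorithm 1 on $\tilde F,W$ with $\ell=2\ell_1$ and $H=\lceil e^{3\ell}\rceil$, and use the threshold $\tau=e^{-L}$. Lemma 3(a) gives $\ln\sqrt n\le10\ell\le L$, so $n\le\tau^{-2}$.

Let $U=n_0\theta^2$. Since $H\ge\theta^{-2}$, we have $U\ge n_0/H\ge1$. Expanding as in (2), the light points contribute

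$$Q(q)=\frac U2\,\alpha(q)^2\sum_{(w,v)\in F}we^{\langle y,v\rangle}\cosh(4t\rho)$$

to $\sum_iu_ik(q,x_i)^2$, where $q=(y/2,t)$.

**Far formulas.** Light sites satisfy $\cosh(4t\rho)\le2\cosh^2(2t\sqrt{3\ell})$. By (2), $\mu_{\rm hv}\ge\alpha W\cosh(2t\sqrt{3\ell})$. Hence

$$Q\le U(F/W^2)\mu_{\rm hv}^2\le U\mu_{\rm hv}^2.$$

By Lemma 3(d), the heavy points also contribute at most $U\mu_{\rm hv}^2$. So $V^*\le2U$.

**Satisfiable formulas.** At $q=(y^*/2,0)$ we have $\mu\ge\tau$ and

$$Q=\frac U2\cdot\frac F{W^2}\,\mu_{\rm hv}^2\ge\frac{GU}2\mu_{\rm hv}^2.$$

The light mass is at most $2e^{\ell_1}/n_0=2/(GU)$, so Cauchy–Schwarz also gives $Q\ge\frac{GU}2\mu_{\rm lt}^2$. One of $\mu_{\rm lt},\mu_{\rm hv}$ is at least $\mu/2$. Hence $V^*\ge GU/8=4AU$.

An $A$-approximation separates the two cases. The total time would be $e^{O(L)}+e^{4cC_2N}=e^{O(cN)}$, which contradicts Gap-ETH for small $c$. □

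### A.3. Analysis of the walk (Lemma 4)

We combine the projected gradient bound of Zinkevich (2003) with the standard link between log-loss regret and relative entropy (Cesa-Bianchi & Lugosi, 2006).

**Convexity.** The function $\|q\|^2+\ln\mu(q)$ is a log-sum-exp of affine functions. Therefore

$$-\ln r_i(q)=\max\{\|q\|^2+\ln\mu(q),\ \|q\|^2-L\}-2\langle q,x_i\rangle+\|x_i\|^2$$

is convex, with subgradient $g_i(q)=2(\bar x(q)-x_i)$. If $\mu(q)\ge\tau$, two applications of Jensen's inequality give

$$\|\bar x(q)-q\|^2\le\sum_i\frac{u_ik(q,x_i)}{\mu(q)}\ln\frac1{k(q,x_i)}\le\ln\frac1{\mu(q)}\le L.$$

Otherwise $\bar x(q)=q$.

**Starting point.** The function $f$ is coercive, so it has a minimizer $q^\circ$. We have

$$\mathbb E_{i\sim\nu}\|x_i-q^\circ\|^2=f^*-\ln\mu_\tau(q^\circ)\le L.$$

The points within $\sqrt{2L}$ of $q^\circ$ thus have $\nu$-mass at least $1/2$, and $u$-mass at least $1/(2\Lambda)$. Condition on starting at any one of them. Then $q^\circ\in\mathcal B$. For $q\in\mathcal B$, the triangle inequality gives

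$$\big(\mathbb E_{i\sim\nu}\|g_i(q)\|^2\big)^{1/2}\le2\big(\sqrt L+2\sqrt{2L}+\sqrt L\big)\le10\sqrt L.$$

**An ideal walk.** Suppose the indices $i_1,\dots,i_T$ are instead drawn independently from $\nu$. Let $a=1/(7\sqrt T)$. Projection does not increase the distance to $q^\circ$, so

$$\mathbb E\|q_{t+1}-q^\circ\|^2\le\mathbb E\|q_t-q^\circ\|^2-2a\,\mathbb E[f(q_t)-f^*]+100a^2L.$$

Summing over $t$ and using $\|q_1-q^\circ\|^2\le2L$,

$$\mathbb E\sum_{t=1}^T\big(f(q_t)-f^*\big)\le\frac La+50aTL\le15L\sqrt T\le\frac{T\delta}2.\tag{6}$$

The summands are non-negative. By Markov's inequality, the ideal walk succeeds with probability $p_1\ge1/2$.

**Change of measure.** By the chain rule, the divergence of the ideal index sequence from the actual one is $\sum_t\mathbb E\,\mathrm{KL}(\nu\|\pi_{q_t})$, with expectations under the ideal walk. By the hypothesis, (6) and $s\le2$, this is at most $T(D+\delta)$.

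Let $p_2$ be the actual success probability. Data processing gives $p_1\ln(1/p_2)-\ln2\le T(D+\delta)$, so $p_2\ge\frac14e^{-2T(D+\delta)}$. Multiplying by $1/(2\Lambda)$ removes the conditioning. □

### A.4. Estimating the sample size (Theorem 4)

Fix $h\ge1$ and suppose that some query $q^*$ has $\Gamma:=\Gamma_h(q^*)\ge\epsilon$. Define

$$\nu_i=u_ir_i(q^*)\,\mathbf 1[r_i(q^*)>h]/\Gamma.$$

Then $f(q^*)\le0$ and $\mathrm{KL}(\nu\|u)=\ln(1/\Gamma)-f(q^*)$. By (3) and $\sum_iu_ir_i\le1$, Lemma 4 applies with $s=\delta=1$, $D=\ln(1/\epsilon)$ and $\Lambda=1/(\epsilon\tau)$. So with probability $\exp(-O(L^2\ln(1/\epsilon)))$, the walk visits a query $q$ with

$$\sum_i\nu_i\ln\frac{\nu_i}{u_ir_i(q)}=\ln\frac1\Gamma+f(q)-f(q^*)\le\ln\frac1\Gamma+1.\tag{7}$$

We claim that $\Gamma_{h/8}(q)\ge\Gamma/8$. Suppose not, and let $J=\{i:r_i(q)>h/8\}$ and $a=\nu(J)$. Each index in the support of $\nu$ outside $J$ has $\nu_i/(u_ir_i(q))\ge8/\Gamma$. By the log-sum inequality, the indices in $J$ contribute at least $a\ln(8a/\Gamma)$ to (7). The left side of (7) is then at least

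$$\ln(8/\Gamma)+a\ln a\ge\ln(1/\Gamma)+\ln8-1/e,$$

a contradiction.

Now consider the $O(L)$ powers of two $h$ between $1$ and $16/\tau$. Run $\exp(O(L^2\ln(1/\epsilon)))$ walks. With probability at least $2/3$, the following holds for all these $h$: if $\Gamma_h\ge\epsilon$ somewhere, then $\Gamma_{h/8}\ge\epsilon/8$ at a visited query.

Return the least such $h$ with $\Gamma_{h/8}<\epsilon/8$ at all visited queries. One exists because $r_i\le1/\tau$. Then $\Gamma_h<\epsilon$ everywhere, and Lemma 1 gives (a). If $h>1$, some visited query has $\Gamma_{h/16}\ge\epsilon/8$, and Lemma 1 gives (b). If $h=1$, part (b) is vacuous. □

### A.5. Hardness of sketching (Theorem 5)

We make many copies of the light points while adding far fewer heavy sites. Set

$$j=2K+1,\qquad R=1440j^2,\qquad G=4(4+4R)^j/\epsilon.$$

Take $F,W,\ell_1$ from Lemma 2. Let $B=\lceil e^{\ell_1}\rceil$, $a=\sqrt{\ln B}$ and $m=B^2$. For $z\in\mathbb R^B$, put $\zeta_i=e^{az_i}/B$ and

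$$F'(z)=\sum_{\substack{S\subseteq[B]\\|S|=j}}\prod_{i\in S}\zeta_i,\qquad W'(z)=1+\sum_{i=1}^B\zeta_i^{\,j}.$$

Both sums have height at most $j^2\ln B$. Heights add under products in disjoint variables. We may therefore run Algorithm 1 on $F(y)F'(z)$ and $W(y)W'(z)$, with $\ell=4j^2\ln B$ and $H=\lceil e^{3\ell}\rceil$.

Then $L\le10\ell=40j^2\ln B=O(\sqrt N)$. In particular $m\ge n^{1/(40j^2)}$, and $d=3N+B+1\le n$. As in Theorem 1, it suffices to show that far and satisfiable formulas produce the two cases.

**Far formulas.** Let $q=(y/2,z/2,t)$. If $\|q\|>3\sqrt L$, all kernel values are at most $\tau^4$ by Lemma 3(a), so $\mu_{\rm lt}/\mu_\tau\le\tau^3$.

Otherwise $\|z\|^2\le36L\le Ra^2$. We split $\sum_i\zeta_i$ into three parts.

- Coordinates with $z_i\le1/a$ contribute at most $e$.
- At most $Ra^4$ coordinates have $1/a<z_i\le a/2$. They contribute at most $Ra^4/\sqrt B\le1$.
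- At most $4R$ coordinates have $z_i>a/2$.

Thus $\sum_i\zeta_i\le(4+4R)\max\{1,\max_i\zeta_i\}$, and

$$F'\le\Big(\sum_i\zeta_i\Big)^j\le(4+4R)^jW'.$$

Lemmas 2(a) and 3(b) now give $\mu_{\rm lt}/\mu_\tau\le\epsilon/4$ at every query. The sum $WW'$ has at most $(B+1)N^{O(1)}=o(m)$ terms. By Lemma 3(d), $m$ samples have error at most $\epsilon$.

**Satisfiable formulas.** Fix $S\subseteq[B]$ with $|S|=j$. Let *group $S$* consist of the light points whose $z$-block is $a\mathbf 1_S$. We show that any accurate sketch meets this group with constant probability.

For $I\subseteq S$, let $q_I=(y^*/2,\,a\mathbf 1_I,\,0)$. Since $\|y^*\|^2+4j\ln B\le\ell$, Lemma 3(c) gives $\mu(q_I)\ge\tau$. For a function $\phi$ of the query, define

$$D_S\phi=\sum_{I\subseteq S}(-1)^{|S\setminus I|}\frac{\phi(q_I)}{\alpha(q_I)}.$$

If a point $x$ has $z$-block $v$, then $D_Sk(\cdot,x)$ is a multiple of $\prod_{i\in S}(e^{2av_i}-1)$. Every point outside group $S$ has $v_i=0$ for some $i\in S$, so $D_S$ annihilates its kernel. Summing over group $S$ with (2),

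$$D_S\mu=F(y^*)\,B^{-j}(B^2-1)^j=(1-o(1))F(y^*)B^j.$$

At $q_I$ we have $\zeta_i=B$ on $I$ and $\zeta_i=1/B$ elsewhere. Using $\binom Br\le B^r$ for the coordinates outside $I$ gives $F'\le(1+B)^{|I|}$. Also $W'\le2jB^j$, $W(y^*)\le F(y^*)/G$ and $G\ge j2^{j+4}$. Hence

$$\sum_{I\subseteq S}\frac{\mu(q_I)}{\alpha(q_I)}\le F(y^*)\Big[(B+2)^j+\frac{2^{j+1}jB^j}G\Big]\le\frac54D_S\mu.$$

Let $Z$ be the estimate of a sketch with error at most $1/2$ at every query. The triangle inequality gives $\mathbb E|D_S(Z-\mu)|\le\frac58D_S\mu$. Whenever the sketch misses group $S$, we have $D_SZ=0$, whatever the weights. So it misses the group with probability at most $5/8$.

The groups are disjoint. The expected size of the sketch is therefore at least $\frac38\binom Bj\ge B^{2K}=m^K$. □
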